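# A Sharp Width Ratio for Reducing the Parameter Space of Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Zhou and Xiu proposed to train neural networks (NNs) with binary activation using unit weight vectors and, beyond the first hidden layer, thresholds in $[-1,1]$. We determine when these constraints can be imposed without changing the widths of the network. Networks are counted by the Boolean functions that their neurons compute. If the ratios of consecutive hidden widths stay below
$$\frac{\log 2}{-\log\operatorname{erf}(\sqrt2)}=14.88\ldots$$
by a fixed margin, then almost every wide network of any fixed depth has an equivalent constrained form. The constant is sharp: above it, equivalence fails for almost every choice of the second layer in a nondegenerate network with two hidden layers. We obtain the critical ratio for every threshold bound. The proof extends the sharp threshold of the symmetric binary perceptron to matrices whose rows have dependent entries.

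## 1. Introduction

A neuron with input $y$ returns $\sigma(w\cdot y+b)$. When $\sigma$ is the binary step function, many pairs $(w,b)$ describe the same neuron, and one may hope to remove this redundancy before training. Qin, Zhou and Xiu [11] showed that a single hidden layer needs only $\|w\|=1$ and $|b|\le X_B$, where $X_B$ bounds the norm of the input. For later binary layers they proposed $\|w\|=1$ and $|b|\le1$, since the inputs there are bounded by $1$ [11, §4.2].

However, a unit weight vector acting on $J$ binary inputs can produce values as large as $\sqrt J$, so the second constraint excludes some neurons. The loss can be repaired by adding neurons (Section 6). In training, though, one imposes the constraints on a network of given widths. We therefore ask: *which binary networks have an equivalent constrained form with the same widths?* To our knowledge this has not been considered before.

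The answer is a phase transition. A fraction $\operatorname{erf}(\sqrt2)+o(1)\approx0.9545$ of all Boolean neurons satisfies the constraints, so a wide layer almost never does as it stands. But the identity $\sigma(s)+\sigma(-s)=1$ lets us complement any of the $J$ neurons of the preceding layer, and this changes all $K$ thresholds of the layer at once. We prove that almost every layer can be repaired when $2^J(0.9545\ldots)^K$ is exponentially large. When it is exponentially small, complementation almost never suffices, and for two hidden layers we show that no other change of the parameters helps.

Choosing the complementation is an instance of the symmetric binary perceptron of Aubin, Perkins and Zdeborová [3]. Its sharp threshold was established by Perkins and Xu [10] and by Abbe, Li and Sly [1]; see also [2] and the universality results of [6]. These works concern matrices with independent entries. The weights of a uniformly chosen Boolean neuron are dependent, and their distribution is not explicit. We prove the sharp threshold assuming only that the rows are independent unit vectors, have small entries, and are invariant in law under signed permutations.

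Section 2 states the main theorem and reduces its positive half to a question about one layer. Section 3 describes the weights of a typical neuron, and Section 4 treats the perceptron. Section 5 completes the proof, and Section 6 gives examples.

## 2. Constraints for Binary NNs with Fixed Widths

### 2.1. The main result

Let $D\subset\mathbb R^d$ be bounded and convex with nonempty interior, and let $X_B=\sup_{x\in D}\|x\|$. Unmarked norms are Euclidean. Put $\sigma=(1+\operatorname{sgn})/2$, with $\operatorname{sgn}0=0$. A network with structure $\{J_1,\dots,J_M\}$, where $J_1=d$ and $J_M=1$, is given by
$$y^{(1)}=x,\qquad y^{(m)}_j=\sigma\big(w_j^{(m-1)}\cdot y^{(m-1)}+b_j^{(m)}\big)\quad(2\le m\le M-1),\qquad N(x)=c\cdot y^{(M-1)}.$$
The weight vectors of the first hidden layer are assumed nonzero. Two networks are *equivalent* if they agree almost everywhere on $D$. For $r>0$, a network is *$r$-constrained* if
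$$\|w_j^{(m-1)}\|=1\quad(2\le m\le M-1),\qquad |b_j^{(2)}|\le X_B,\qquad |b_j^{(m)}|\le r\quad(3\le m\le M-1).$$
The constraints of [11] are the case $r=1$.

Call the neurons of layers $3,\dots,M-1$ *inner*. A *threshold function* is a map $\{0,1\}^J\to\{0,1\}$ of the form $\sigma(w\cdot y+b)$. Given the first hidden layer and $c$, assigning a threshold function to each inner neuron determines $N$ up to equivalence. There are finitely many assignments, and *almost all* means a fraction tending to $1$.

**Theorem 2.1.** *Let $r>0$ and*
$$\alpha_c(r)=\frac{\log2}{-\log\operatorname{erf}(\sqrt2\,r)}.$$

1. *Fix $M\ge4$ and $\alpha<\alpha_c(r)$. Let $J_2,\dots,J_{M-2}\to\infty$, with $J_m\le\alpha J_{m-1}$ for $3\le m\le M-1$. For almost all assignments, and for every first hidden layer and every $c$, the network is equivalent to an $r$-constrained network of the same structure.*

2. *Let $M=4$, $J_2\to\infty$ and $J_3/J_2\to\alpha\in(\alpha_c(r),\infty)$. For almost all assignments the following holds. If the first hidden layer produces every vector of $\{0,1\}^{J_2}$ in the interior of $D$, and the entries of $c$ are linearly independent over $\mathbb Q$, then no $r$-constrained network of the same structure is equivalent to $N$.*

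The dimension $d$ and the domain may vary with the widths. In part 2, the condition on $c$ excludes a null set. The condition on the first layer holds on a nonempty open set of parameters whenever $d\ge J_2$. The competing constrained network is arbitrary; in particular, its inner neurons may output $1/2$.

### 2.2. Threshold constraints for one layer

Consider an inner layer with $J$ inputs. Put $n=J+1$ and
$$Q=\{\pm1\}^n,\qquad E=\{z\in Q:z_0=1\},\qquad H=|E|=2^{n-1}.$$
Identify $y\in\{0,1\}^J$ with $z(y)=(1,2y_1-1,\dots,2y_J-1)\in E$. A threshold function then corresponds to a nowhere zero function $f(z)=\operatorname{sgn}(u\cdot z)$ on $Q$. The vectors $u=(u_0,\bar u)$ that give $f$ form a chamber $\Omega_f$ of the arrangement $\{z^\perp:z\in E\}$. Let $T_n$ be the number of chambers.

Suppose the inputs in a set $I$ are complemented. In terms of the new inputs, the neuron $\sigma(u\cdot z(y))$ has weights of norm $2\|\bar u\|$ and threshold $u\cdot z(\mathbf 1_I)$. We therefore define
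$$\theta(f,z)=\inf_{u\in\Omega_f,\ \bar u\ne0}\frac{|u\cdot z|}{2\|\bar u\|},\qquad \rho(f_1,\dots,f_K)=\min_{z\in Q}\ \max_{k\le K}\theta(f_k,z).$$
Since $\theta(f,-z)=\theta(f,z)$, the minimum is attained in $E$.

**Proposition 2.2.** *If every inner layer has $\rho<r$, then the network is equivalent to an $r$-constrained network of the same structure.*

*Proof.* For each inner layer take a minimizer $z(\mathbf 1_I)$. Express its neurons in terms of the inputs complemented on $I$, using vectors $u\in\Omega_f$ with $|u\cdot z(\mathbf 1_I)|<2r\|\bar u\|$, and normalize the weights. Then carry out all the complementations by negating $(w,b)$ in the neurons concerned. This preserves $\|w\|$ and $|b|$. The last hidden layer is not complemented, so $c$ is unchanged. Finally, normalize the first hidden layer and clip its thresholds to $[-X_B,X_B]$. This changes its outputs only on a null set. ∎

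One vector with small entries determines $\theta$ for the whole chamber.

**Lemma 2.3.** *Let $v\in\overline{\Omega_f}$ be a unit vector with $\|v\|_\infty\le\varepsilon<1/2$. For every $z\in Q$,*
$$\frac{|v\cdot z|-2\varepsilon}{1+2\varepsilon}\le2\theta(f,z)\le\frac{|v\cdot z|}{1-\varepsilon}.$$

*Proof.* For the upper bound, let $u\to v$ and use $\|\bar v\|\ge1-\varepsilon$.

For the lower bound, take any $u\in\Omega_f$. Each vertex of the polytope $[-1,1]^n\cap u^\perp$ lies on an edge of the cube whose ends have opposite values of $f$. The functional $v$ vanishes somewhere on that edge and varies along it by at most $2\varepsilon$. Hence its restriction to $(u^\perp,\|\cdot\|_\infty)$ has norm at most $2\varepsilon$. By the Hahn–Banach theorem, $\|v-\lambda u\|_1\le2\varepsilon$ for some $\lambda$, necessarily nonzero. Thus $|\lambda u\cdot z|\ge|v\cdot z|-2\varepsilon$ and $\|\lambda\bar u\|\le1+2\varepsilon$. ∎

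## 3. Weights of a Typical Neuron

Let $\|u\|_*$ be the Euclidean norm of the $\ell=\lceil\sqrt n\,\rceil$ entries of $u$ that are largest in absolute value. This is a norm, and $\|u\|_\infty\le\|u\|_*\le\|u\|$.

**Proposition 3.1.** *For every $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, all but $e^{-\eta n}T_n$ threshold functions $f$ have a unit vector $v\in\overline{\Omega_f}$ with $\|v\|_*\le\varepsilon$.*

We prove this by comparing chambers with normal vectors of random hyperplanes.

### 3.1. Counting chambers

The number $T_n$ has been studied extensively [17, 5, 4, 16]. The weak lower bound that we need is contained in the asymptotic formula given by Irmatov [4]. For completeness we derive it from the following two results. Averaging over orders, as below, also appears in [4].

* (Kahn, Komlós and Szemerédi [5], extending [8].) There is an integer $C_0\ge1$ such that, with probability $1-o(1)$, the span of $n-C_0$ independent uniform vectors of $Q$ contains no point of $Q$ except these vectors and their negatives.
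* (Tikhomirov [15].) A uniform $n\times n$ sign matrix is singular with probability $P_n=(1/2+o(1))^n$.

**Lemma 3.2.** $T_n\ge e^{-o(n)}H^{n-1}/(n-1)!$.

*Proof.* Draw $n-1$ independent uniform vectors of $E$. The expected number of points of $E$ in their span is at most $HP_n$. Put $\mu=4HP_n=e^{o(n)}$. By Markov's inequality and the two cited results, for large $n$ there are at least $H^{n-1}/(2(n-1)!)$ linearly independent sets $B\subset E$ of size $n-1$ such that

* $|E\cap\operatorname{span}B|\le\mu$, and
* some $B'\subset B$ of size $n-C_0$ satisfies $E\cap\operatorname{span}B'=B'$.

Given a linear order on $E$, a broken circuit is a minimal dependent set with its first element removed. By the theorems of Whitney and Zaslavsky [12], $T_n$ equals the number of subsets of $E$ that contain no broken circuit, whatever the order.

Choose the order uniformly. With probability at least $\mu^{-C_0}$, the elements of $B\setminus B'$ come first in $E\cap\operatorname{span}B$. In that case $B$ contains no broken circuit. Indeed, a circuit contained in $B\cup\{z\}$, with $z\notin B$, must meet $B\setminus B'$, so $z$ is not its first element. Taking expectations proves the lemma. ∎

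By Schläfli's bound, at most $H$ hyperplanes through the origin of $\mathbb R^{n-1}$ create at most $S_n=2\sum_{i\le n-2}\binom{H-1}{i}$ chambers. Lemma 3.2 gives
$$S_n\le e^{o(n)}2^{-n}T_n.\tag{3.1}$$

### 3.2. Normal vectors

Nguyen and Vu [7] proved delocalization of random normal vectors in $\|\cdot\|_\infty$. We give a direct argument for $\|\cdot\|_*$.

**Lemma 3.3.** *Let $A$ be a uniform $(n-1)\times n$ sign matrix and $0<\varepsilon<1$. The event $\mathcal E$ that $\ker A$ contains a unit vector $v$ with $\|v\|_*>\varepsilon$ has exponentially small probability.*

*Proof.* Put $\delta=\varepsilon/4$. Fix $t\in(0,1)$, to be chosen later, and put $\lambda=\delta^2/(nt^2)$. Define
$$U=\{u:\|u\|\le2,\ \|u\|_*\ge\varepsilon/2\},\qquad X=\int_Ue^{-\|Au\|^2/2t^2}du,\qquad \Delta=\det(\mathrm{Id}+\lambda A^TA).$$
The function $h\mapsto\exp(-\|Ah\|^2/2t^2-n\|h\|^2/2\delta^2)$ has integral $(2\pi\delta^2/n)^{n/2}\Delta^{-1/2}$. The corresponding Gaussian law has covariance at most $(\delta^2/n)\mathrm{Id}$, so it gives mass at least $3/4$ to $\{\|h\|\le2\delta\}$. On $\mathcal E$, the translate of this ball by $v$ lies in $U$. Hence $X\Delta^{1/2}\ge\frac34(2\pi\delta^2/n)^{n/2}$ on $\mathcal E$. Markov's and Hölder's inequalities, applied to $X^{2/3}\Delta^{1/3}$, give
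$$\mathbb P(\mathcal E)^{3/2}\le\tfrac43(2\pi\delta^2/n)^{-n/2}\,(\mathbb E\Delta)^{1/2}\,\mathbb EX.\tag{3.2}$$
An $i\times i$ sign matrix has mean squared determinant $i!$. By the Cauchy–Binet formula, with $j=n-i$,
$$\mathbb E\Delta\le\sum_i\binom ni^2i!\,\lambda^i\le n!\,\lambda^n\sum_j\frac{(n/\lambda)^j}{j!^2}\le n!\,\lambda^ne^{2nt/\delta}.\tag{3.3}$$

Next, $\mathbb EX=\int_U\psi(u)^{n-1}du$, where $\psi(u)=\mathbb E_ze^{-(u\cdot z)^2/2t^2}$ and $z$ is uniform on $Q$. Write $u=u'+u''$, where $u'$ consists of the $\ell$ largest entries. Then $\|u''\|_\infty\le2/\sqrt\ell$. Lindeberg's replacement of $u''\cdot z$ by a Gaussian gives, uniformly on $U$,
$$\psi(u)=\frac ts\,\mathbb E_ze^{-(u'\cdot z)^2/2s^2}+o(1),\qquad s^2=t^2+\|u''\|^2\le5.$$
By the Paley–Zygmund inequality, $(u'\cdot z)^2\ge\varepsilon^2/8$ with probability at least $1/12$. Hence $\psi(u)\le e^{-\gamma}t/s$ for large $n$, where $\gamma\in(0,1)$ depends on $\varepsilon$ but not on $t$.

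Sum over the possible supports of $u'$ and use polar coordinates for $u''$. This gives
$$\int_Us^{-(n-1)}du\le\binom n\ell4^\ell\,|\mathbb S^{n-\ell-1}|\cdot2t^{-\ell}=e^{o(n)}(2\pi e/n)^{n/2}.$$
With (3.2), (3.3) and Stirling's formula, we obtain $\mathbb P(\mathcal E)^{3/2}\le e^{nt/\delta-\gamma n+o(n)}$. Take $t=\gamma\delta/2$. ∎

*Proof of Proposition 3.1.* We may assume $\varepsilon<1$. Choose $g\in\mathbb R^n$ that is orthogonal to none of the lines $B^\perp$, where $B\subset E$ is independent of size $n-1$. By (3.1) we may ignore the chambers that meet $g^\perp$. By the symmetry $f\mapsto-f$, it suffices to treat those on which $g\cdot u>0$. The extreme rays of such a chamber lie on the lines $B^\perp$, so $\Pi_f=\overline{\Omega_f}\cap\{g\cdot u=1\}$ is a polytope.

Inside $\{g\cdot u=1\}$, translate the hyperplanes by small generic amounts. Each $\Pi_f$ becomes a bounded cell, and every vertex now lies on exactly $n-1$ hyperplanes. Assign to $f$ the set $B$ of hyperplanes through the lowest vertex of its cell, with respect to a generic linear function. This map is injective, because a simple vertex is lowest in only one adjacent cell. If the translations are small enough, the unperturbed line $B^\perp$ meets $\Pi_f$.

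Each exceptional $f$ thus yields a different set $B$ whose unit normal has $\|\cdot\|_*>\varepsilon$. There are at most $\mathbb P(\mathcal E)H^{n-1}/(n-1)!$ such sets. Lemmas 3.2 and 3.3 finish the proof. ∎

**Corollary 3.4.** *There is a sequence $\varepsilon_n\to0$ with the following property. If $K=O(n)$, then independent uniform threshold functions $f_1,\dots,f_K$ can be generated as follows, up to total variation distance $o(1)$. First choose random pairs $(f_k^0,a_k)$, where $a_k\in\overline{\Omega_{f_k^0}}$ is a unit vector with $\|a_k\|_*\le\varepsilon_n$. Then apply independent uniform signed permutations of the $n$ coordinates, obtaining pairs $(f_k,v_k)$.*

*Proof.* Let $\varepsilon_n\to0$ so slowly that the exceptional fraction in Proposition 3.1 is at most $n^{-2}$. The nonexceptional functions form a union of orbits of the group of signed permutations. Fix one pair for each orbit, and choose the orbits independently with probabilities proportional to their sizes. ∎

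For fixed $z$, the variable $v_k\cdot z$ is asymptotically standard normal. By Lemma 2.3, the fraction of threshold functions realizable with $\|w\|=1$ and $|b|\le r$ therefore tends to $\operatorname{erf}(\sqrt2\,r)$.

## 4. The Symmetric Perceptron with Dependent Entries

Let $G,G'$ be standard normal variables with correlation $\beta$. For $\kappa>0$ put
$$p=\mathbb P(|G|\le\kappa),\qquad R(\beta)=p^{-2}\,\mathbb P(|G|\le\kappa,\ |G'|\le\kappa),$$
$$\Lambda(\beta)=\tfrac{1+\beta}2\log(1+\beta)+\tfrac{1-\beta}2\log(1-\beta).$$
Then $\alpha_c(\kappa/2)=-\log2/\log p$ and $\Lambda(\beta)\ge\beta^2/2$. By the Hermite expansion, $R$ is a power series in $\beta^2$ with nonnegative summable coefficients and $R(0)=1$. We use one known inequality.

**Lemma 4.1** (Abbe, Li and Sly [1, Lemma 3.4 of the arXiv version]). *If $0<\alpha'<\alpha_c(\kappa/2)$, then $\alpha'\log R(\beta)\le\Lambda(\beta)$ on $[-1,1]$.*

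**Theorem 4.2.** *Let $a_1,\dots,a_K\in\mathbb R^n$ be unit vectors with $\|a_k\|_\infty\le\varepsilon_n\to0$. Let $v_1,\dots,v_K$ be independent uniform signed permutations of them. The probability that some $z\in Q$ satisfies $\max_k|v_k\cdot z|\le\kappa$ tends to $1$ if $\limsup K/n<\alpha_c(\kappa/2)$, and to $0$ if $\liminf K/n>\alpha_c(\kappa/2)$.*

We add the rows one at a time, following Talagrand [14] and Perkins and Xu [10]. The main point is to show, from symmetry and small entries alone, that no row destroys half of the remaining weighted solutions.

*Proof.* By the Berry–Esseen theorem, the expected number of solutions is at most $2^n(p+O(\varepsilon_n))^K$. This proves the second assertion.

For the first, let $K\le\alpha n$ with $0<\alpha<\alpha'<\alpha_c(\kappa/2)$, and put $c_0=(1-\alpha/\alpha')/6$. Lemma 4.1 gives
$$\alpha\log R(\beta)\le\Lambda(\beta)-3c_0\beta^2.\tag{4.1}$$
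Below, $n$ is large, and constants $C$ depend only on $\kappa,\alpha,\alpha'$.

*Step 1: one row.* Let $\phi$ be a smooth even function with $0\le\phi\le\mathbf 1_{[-\kappa,\kappa]}$, close to this indicator in $L^2$. For $a=a_k$ write
$$h_a(z)=\frac{\phi(a\cdot z)}{\mathbb E_{z'}\phi(a\cdot z')}=\sum_S\hat h(S)\prod_{i\in S}z_i,\qquad W_j=\sum_{|S|=j}\hat h(S)^2.$$
Then $W_0=1$, and $W_j=0$ for odd $j$. The mixed second difference of $h_a$ in coordinates $i\ne j$ is at most $C|a_ia_j|$ in absolute value. Taking its mean, and also applying Parseval's identity and summing over $i,j$, we get
$$|\hat h(\{i,j\})|\le C|a_ia_j|,\qquad\sum_jj^2W_j\le C.\tag{4.2}$$

The sum $R_a(\beta)=\sum_jW_j\beta^j$ equals $\mathbb E\,h_a(z)h_a(z')$, where the pairs $(z_i,z_i')$ are independent pairs of uniform signs with correlation $\beta$. By the central limit theorem, it tends to $\mathbb E[\phi(G)\phi(G')]/(\mathbb E\phi(G))^2$ for each $\beta$, uniformly in $a$. This limit is close to $R(\beta)$.

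The function $(R_a-1)/\beta^2$ is even and nondecreasing on $(0,1]$, while $(R-1)/\beta^2$ extends continuously to $[0,1]$. Comparing them on a fine finite grid, we can fix $\phi$ so that
$$R_a(\beta)\le R(\beta)+c_0\beta^2/\alpha\qquad(|\beta|\le1).\tag{4.3}$$

From now on, $\beta=z\cdot z'/n$ denotes the overlap of two points of $Q$. Let $\chi_j$ be the mean product of $j$ entries drawn without replacement from $(z_iz_i')_i$. Averaging over the signed permutation $v$ of $a$ gives
$$\mathbb E\,h_v(z)h_v(z')=\sum_jW_j\chi_j.\tag{4.4}$$
We claim that
$$|\chi_j-\beta^j|\le j^2/n,\qquad\text{and}\qquad|\chi_j|\le C(\beta^4+j^2/n^2)\quad\text{for }j\ge4.\tag{4.5}$$
The first bound follows by coupling with sampling with replacement. For the second, put $\omega=|\beta|+\sqrt{j/n}$. It suffices to prove $|\chi_j|\le(4\omega)^4$, which is trivial if $4\omega\ge1$. Otherwise, the recurrence $(n-i)\chi_{i+1}=n\beta\chi_i-i\chi_{i-1}$ gives $|\chi_{i+1}|\le2\omega|\chi_i|+2\omega^2|\chi_{i-1}|$ for $1\le i<j$. Induction yields $|\chi_j|\le(4\omega)^j$.

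*Step 2: a weighted second moment.* For independent uniform $z,z'\in Q$, define
$$F_k(z)=\prod_{j\le k}h_{v_j}(z),\qquad Z_k=\mathbb E_zF_k(z),\qquad Y_k=\mathbb E_{z,z'}\big[e^{c_0n\beta^2}F_k(z)F_k(z')\big].$$
By (4.2)–(4.5), each row contributes a factor at most $R(\beta)\exp(c_0\beta^2/\alpha+C/n)$ to $\mathbb E F_k(z)F_k(z')$. So (4.1) gives
$$\mathbb E\,F_k(z)F_k(z')\le Ce^{n\Lambda(\beta)-2c_0n\beta^2}.$$
The overlaps lie on a grid of spacing $2/n$. Each value $\beta$ has probability at most $e^{-n\Lambda(\beta)}$, with an additional factor $C/\sqrt n$ when $|\beta|\le1/2$. Therefore
$$\mathbb EY_k\le C\qquad(0\le k\le K).\tag{4.6}$$

*Step 3: adding a row.* Suppose $Z_k>0$. Let $\langle\cdot\rangle$ denote the average over independent $z,z'$, each with density $F_k/Z_k$. Let $\mathbb E_k$ and $\mathbb P_k$ be conditional on $v_1,\dots,v_k$. Put
$$\xi_k=Z_{k+1}/Z_k-1=\langle h_{v_{k+1}}\rangle-1,\qquad\Gamma_k=1+n^2\langle\beta^4\rangle.$$
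We claim that
$$\mathbb E_k\xi_k=0,\qquad\mathbb E_k\xi_k^2\le C\sqrt{\Gamma_k}/n,\qquad\mathbb P_k(\xi_k<-\tfrac12)\le C\varepsilon_n^2\Gamma_k/n.\tag{4.7}$$
The first statement holds by the normalization of $h_a$. The second follows from $\mathbb E_k\xi_k^2=\sum_{j\ge2}W_j\langle\chi_j\rangle$, (4.2) and (4.5).

For the third, split $\xi_k=\xi'+\xi''$ into the contributions of degree $2$ and of degrees at least $4$. Then
$$\mathbb E_k\xi''^2=\sum_{j\ge4}W_j\langle\chi_j\rangle\le C\Gamma_k/n^2.$$
Put $\Sigma_{ij}=\langle z_iz_j\rangle$. With uniform signs $s_i$ and a uniform permutation $\pi$,
$$\xi'=\sum_{i<j}\hat h(\{i,j\})\,s_is_j\,\Sigma_{\pi(i)\pi(j)}.$$
The average of $\Sigma_{ij}^2$ over $i\ne j$ is $\tau=\langle\chi_2\rangle\le\langle\beta^2\rangle\le\sqrt{\Gamma_k}/n$. Bonami's inequality [9] bounds the fourth moment of a quadratic polynomial in uniform signs by $81$ times the square of its second moment. Thus, with $a=a_{k+1}$,
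$$\mathbb E_k\xi'^4\le C\,\mathbb E_\pi\Big(\sum_{i<j}a_i^2a_j^2\,\Sigma_{\pi(i)\pi(j)}^2\Big)^2\le C(\tau^2+\varepsilon_n^2\tau).$$
To obtain the last inequality, expand the square. For two disjoint pairs of indices, the product of the squared entries of $\Sigma$ has mean at most $6\tau^2$. For intersecting pairs it has mean at most $\tau$, and these terms have total weight $O(\sum_ia_i^4)=O(\varepsilon_n^2)$. Since $\varepsilon_n^2\ge1/n$, Markov's inequality for $\xi'^4$ and $\xi''^2$ proves (4.7).

*Step 4: iteration.* Let $L(y)=\log^2(e+y)$, which is concave on $[0,\infty)$, and let $V(Z)=L(1/Z)\ge1$. Jensen's inequality gives
$$c_0^2n^2\langle\beta^4\rangle\le\langle L(e^{c_0n\beta^2})\rangle\le L(Y_k/Z_k^2).$$
Consequently
$$\Gamma_k\le C\big(Y_k+V(Z_k)\big).\tag{4.8}$$
Differentiation gives $V'<0$ and $V''(Z)\le4\sqrt{V(Z)}/Z^2$. Hence
$$\mathbf 1_{\{\xi\ge-1/2\}}V\big(Z(1+\xi)\big)\le V(Z)+ZV'(Z)\,\xi+C\sqrt{V(Z)}\,\xi^2.\tag{4.9}$$
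For $\xi\ge-1/2$ this is Taylor's formula. For smaller $\xi$ the left side is read as zero, and the right side is positive.

Let $\mathcal G_k$ be the event that $Z_{j+1}\ge Z_j/2$ for all $j<k$, and put $\nu_k=\mathbb E[\mathbf 1_{\mathcal G_k}V(Z_k)]$. From (4.6)–(4.9),
$$\nu_{k+1}\le\nu_k+C(1+\nu_k)/n.$$
Since $Z_0=1$ and $K\le\alpha n$, the $\nu_k$ are bounded. By (4.6) and (4.8), so are the numbers $\mathbb E[\mathbf 1_{\mathcal G_k}\Gamma_k]$. Summing the last bound of (4.7) over $k$ gives
$$1-\mathbb P(\mathcal G_K)\le C\varepsilon_n^2\to0.$$
On $\mathcal G_K$ we have $Z_K\ge2^{-K}>0$, so a solution exists. ∎

## 5. Equivalence of Constrained and Unconstrained NNs

In this section $f_1,\dots,f_K$ are independent uniform threshold functions and $K=O(n)$. We use the vectors $v_k$ of Corollary 3.4. "With high probability" means with probability $1-o(1)$.

### 5.1. The transition for one layer

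**Proposition 5.1.** *With high probability, $\rho(f_1,\dots,f_K)<r$ if $\limsup K/n<\alpha_c(r)$, and $\rho(f_1,\dots,f_K)>r$ if $\liminf K/n>\alpha_c(r)$.*

*Proof.* Condition on the pairs $(f_k^0,a_k)$. Since $\alpha_c$ is continuous, Theorem 4.2 applies with some $\kappa<2r$ in the first case and some $\kappa>2r$ in the second. Lemma 2.3 converts its conclusions into the stated ones. ∎

Propositions 2.2 and 5.1, with a union bound over the $M-3$ inner layers, prove part 1 of Theorem 2.1.

### 5.2. Identifying the second hidden layer

For part 2 we must exclude equivalent networks made of different neurons. For one hidden layer of $\tanh$ neurons, uniqueness up to signs and permutations is due to Sussmann [13]. We need the following statement on the discrete cube.

**Proposition 5.2.** *With high probability, the functions $1,f_1,\dots,f_K$ are linearly independent on $E$, and every function $\Psi(z)=\operatorname{sgn}(u\cdot z)$ in their span is constant or equal to some $\pm f_k$. Here $\Psi$ is allowed to take the value $0$.*

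*Proof.* Write $\Psi=\lambda_0+\sum_k\lambda_kf_k$. The events used below do not depend on $\Psi$.

*Step 1: each nonzero $\lambda_k$ with $k\ge1$ has $|\lambda_k|\ge1/2$.* We use an interpolation argument in the manner of Odlyzko [8]. Fix $k$, condition on the other functions, and let $\mathcal V$ be their span together with $1$. We count the $f$ for which $\Psi-\lambda f\in\mathcal V$ for some $\Psi:E\to\{0,\pm1\}$ and some $0<|\lambda|<1/2$.

Choose $\dim\mathcal V\le K$ points of $E$ on which interpolation by $\mathcal V$ is uniquely solvable. There are at most $6^K$ possibilities for $(\Psi,f)$ on these points. They determine interpolants $\Psi^*,f^*\in\mathcal V$, and
$$\Psi-\lambda f=\Psi^*-\lambda f^*.$$
Either $f=f^*$, or $f(z)\ne f^*(z)$ for some $z$. In the second case, the triple $(z,\Psi(z),f(z))$ determines $\lambda$, and hence $\Psi-\lambda f$. Rounding to the nearest integer recovers $\Psi$, and then $f$.

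So there are at most $6^K(1+6H)=e^{O(n)}$ such functions $f$. By Lemma 3.2, $T_n=e^{\Omega(n^2)}$. A union bound over $k$ completes this step.

*Step 2: at most $40$ of $\lambda_1,\dots,\lambda_K$ are nonzero.* Extend all functions oddly from $E$ to $Q$; the constant $1$ becomes $z_0$. Let $g_k$ be the part of $f_k$ of Fourier degree $3$.

We have $f_k=\operatorname{sgn}(v_k\cdot z)$ wherever $v_k\cdot z\ne0$. The central limit theorem therefore gives
$$\sum_S\hat f_k(S)^2\beta^{|S|}\to\tfrac2\pi\arcsin\beta\qquad(-1<\beta<1),$$
uniformly in $k$. These power series are bounded by $1$ on the unit disc, so their coefficients converge by Vitali's theorem. In particular $\mathbb E_zg_k^2\to1/(3\pi)>1/10$.

For $j\ne k$, invariance under signed permutations gives $\mathbb E\big[(\mathbb E_zg_jg_k)^2\big]\le1/\binom n3$. The off-diagonal part of the Gram matrix of the $g_k$ thus has expected squared Frobenius norm $O(1/n)$. With high probability, the Gram matrix is at least $\frac1{10}\mathrm{Id}$. This proves linear independence. It also gives $\sum_{k\ge1}\lambda_k^2\le10\,\mathbb E_z\Psi^2\le10$, and Step 1 applies.

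*Step 3: conclusion.* The $\ell$ largest entries of $v_k$ contribute at most $\varepsilon_n$ to $v_j\cdot v_k$. For $j\ne k$, the other entries contribute a sum with independent random signs and variance at most $n^{-1/2}$. By Hoeffding's inequality, with high probability $|v_j\cdot v_k|\le\varepsilon_n+n^{-1/8}$ for all $j\ne k$. The multivariate central limit theorem now shows, uniformly, that any $s\le40$ of the $f_k$ take each sign pattern on a fraction $2^{-s}+o(1)$ of $E$.

Suppose $\Psi$ is not constant on $E$, and choose $i\ge1$ with $u_i\ne0$. Flipping $z_i$ changes $f_k$ only where $|v_k\cdot z|\le2\varepsilon_n$, which is a fraction $o(1)$ of $E$. By Step 2, it changes $\Psi$ on a fraction $o(1)$. But it changes $\Psi$ at every zero of $\Psi$. So $\Psi$ vanishes on a fraction $o(1)$ of $E$.

If two or more of $\lambda_1,\dots,\lambda_K$ were nonzero, then $\Psi$ would take at least three values, each on a fraction at least $2^{-40}-o(1)$. One of these values would be $0$, which is impossible. So exactly one $\lambda_k$ is nonzero. Both values $\lambda_0\pm\lambda_k$ are taken on about half of $E$, so both are nonzero, and $\Psi=\pm f_k$. ∎

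### 5.3. Proof of Theorem 2.1, part 2

Put $J=J_2$, $K=J_3$ and $\Phi_k=(1+f_k)/2$. At most $JT_{n-1}\le JS_n=o(T_n)$ threshold functions ignore an input. So we may assume that $f_1$ depends on every input, that $\rho(f_1,\dots,f_K)>r$, and that the conclusion of Proposition 5.2 holds. Suppose that $N'$ is an equivalent $r$-constrained network of the same structure.

Since the $c_k$ are independent over $\mathbb Q$, the value of $\sum_kc_k\Phi_k$ determines that of $\Phi_1$. This sum therefore depends on every input. All input patterns occur in the interior of the convex set $D$. Hence $N$ jumps across a relatively open piece of each of its $J$ distinct first-layer hyperplanes.

The function $N'$ is locally constant off its own $J$ first-layer hyperplanes, so the two families coincide. After a permutation, the first hidden layer of $N'$ is therefore that of $N$, complemented on some set $I$.

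In terms of the original inputs, the second hidden layer of $N'$ consists of functions $\Phi_j'=\sigma(u_j\cdot z)$ with
$$2\|\bar u_j\|=1,\qquad|u_j\cdot z(\mathbf 1_I)|\le r,\qquad\sum_kc_k\Phi_k=\sum_jc_j'\Phi_j'\quad\text{on }E.$$
All the $\Phi_k$ and $\Phi_j'$ take rational values. Apply to the last identity a $\mathbb Q$-linear functional that sends $c_k$ to $1$ and the other entries of $c$ to $0$. This shows that each $\Phi_k$ lies in the span of $\Phi_1',\dots,\Phi_K'$. The $\Phi_k$ are independent, so the two spans are equal.

By Proposition 5.2, each $\operatorname{sgn}(u_j\cdot z)$ is constant or equal to some $\pm f_k$. By the independence of $1,f_1,\dots,f_K$, every $f_k$ occurs. Thus each $\Omega_{f_k}$ contains some $\pm u_j$, and $\theta(f_k,z(\mathbf 1_I))\le r$ for every $k$. This contradicts $\rho>r$. ∎

## 6. Examples

### 6.1. Critical threshold bounds

For a width ratio $\alpha$, the critical bound $r$ solves $\operatorname{erf}(\sqrt2\,r)=2^{-1/\alpha}$.

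| width ratio $\alpha$ | $1/2$ | $1$ | $2$ | $4$ | $14.88$ |
|---|---|---|---|---|---|
| critical bound $r$ | $0.159$ | $0.337$ | $0.526$ | $0.704$ | $1.000$ |

In particular, for almost all wide networks with equal hidden widths, the interval $[-1,1]$ can be replaced by $[-0.34,0.34]$.

### 6.2. An exceptional layer

Proposition 5.1 cannot hold for all layers, even when $K=2$. Let $J=4k$, and take the neurons $\mathbf 1[\sum y_i>k]$ and $\mathbf 1[\sum y_i\ge3k]$. Complementing all inputs and outputs exchanges them, so it suffices to consider sets $I$ with $|I|\ge2k$.

Any realization of the first neuron has positive weights, say $w_1\le\dots\le w_J$. Any $k+1$ of them have a larger sum than any $k$, which gives $w_J<w_1+w_2\le2w_2$. The value of $w\cdot y+b$ at $y=\mathbf 1_I$ is then at least $(k-1)w_J/2$, while $\|w\|\le2\sqrt k\,w_J$. Hence
$$\rho\ge\frac{k-1}{4\sqrt k},$$
which is of order $\sqrt J$.

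### 6.3. One additional neuron

Add to each of the layers $2,\dots,M-2$ a neuron whose output is $0$ almost everywhere. In the first hidden layer, take any unit $w$ and $b=-X_B$. In later layers, take $w=(-1,0,\dots,0)$ and $b=-r$. Multiply the parameters of each original inner neuron by a small $\lambda>0$, and give it the weight $(1-\lambda^2\|w\|^2)^{1/2}$ on the added input. Treat the first hidden layer as in Proposition 2.2.

The result is an equivalent $r$-constrained network. Thus a single extra neuron in the first hidden layer removes the obstruction in part 2 of Theorem 2.1.

## 7. Summary

For binary networks of fixed widths, the validity of the constraints $\|w\|=1$ and $|b|\le r$ in the inner layers is governed by the capacity $\alpha_c(r)$ of the symmetric binary perceptron. Below this width ratio, almost every wide network of any fixed depth has a constrained form. Above it, almost no layer can be constrained by rewriting its neurons and complementing its inputs. For two hidden layers, under the stated nondegeneracy conditions, there is no equivalent constrained network at all. We have not proved this stronger converse for greater depths. For the constraints of [11], the critical ratio is $14.88\ldots$.
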